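# SHARP STEPSIZE ORDER FOR THE MODIFIED SUBGRADIENT EXTRAGRADIENT ALGORITHM WITH ARBITRARY SUBGRADIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hieu's modified subgradient extragradient algorithm for equilibrium problems builds a half-space from a subgradient whose choice is left open. We study the stepsizes $\lambda$ for which every choice gives convergence. Suppose that the problem is solvable and that the bifunction is $\gamma$-strongly pseudomonotone, is convex and continuous in its second variable, and has Lipschitz-type constants at most $c$, where $\gamma\le c$. Then every choice gives linear convergence if $\lambda\le\gamma^2/(600c^3)$, whereas for small $\gamma/c$ convergence can fail at $\lambda=512\gamma^2/c^3$. For mixed variational inequalities with a $2c$-Lipschitz operator, the sharp order is $\gamma/c^2$ instead. The analysis also gives linear convergence of the one-step proximal method for $\lambda\le\gamma/(256c^2)$, without the usual requirement that $\gamma$ exceed a Lipschitz-type constant.

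*2020 Mathematics Subject Classification.* Primary 90C33, 47J20.

*Key words and phrases.* equilibrium problem, subgradient extragradient method, subgradient selection, Lipschitz-type condition, strong pseudomonotonicity.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $f:H\times H\to\mathbb R$ vanishes on the diagonal of $C\times C$. We consider the equilibrium problem

$$\text{find } x^*\in C \text{ with } f(x^*,y)\ge 0 \text{ for every } y\in C. \tag{1}$$

For a stepsize $\lambda>0$ and a nonempty closed convex set $D$, write

$$P_D(x;z)=\arg\min\Big\{\lambda f(x,y)+\tfrac12\|z-y\|^2: y\in D\Big\}.$$

The simplest method built from this operation is the one-step proximal method

$$\text{(PM)}\qquad y_{n+1}=P_C(y_n;y_n).$$

The extragradient method [13] solves two such programs over $C$ in each iteration. Hieu [6] reduced this cost by the scheme

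$$\text{(MEGM)}\qquad x_{n+1}=P_{T_n}(y_n;x_n),\qquad y_{n+1}=P_C(y_n;x_{n+1}),$$

where $T_n$ is a half-space determined by a subgradient $w_n$ of $f(y_{n-1},\cdot)$ at $y_n$. This extends the method of Malitsky and Semenov [9], which combines ideas of Popov [12] and of Censor, Gibali and Reich [2].

The algorithm in [6] accepts any subgradient $w_n$, and it is tested there on a nonsmooth problem. Its convergence proof, however, uses $x^*\in T_n$ (see [6, (11)]). This inclusion holds when $w_n$ is a multiplier of the preceding program, and later papers on related methods restrict the choice accordingly [3, 14]. A solver that returns only a minimizer does not supply such a multiplier. We therefore ask: *for which stepsizes does (MEGM) converge, whatever subgradients are selected?*

We answer this question, up to absolute constants, for solvable $\gamma$-strongly pseudomonotone problems with Lipschitz-type constants $c_1=c_2=c\ge\gamma$ (Condition 1 below). For comparison, the stepsize range in [6] is $\lambda<1/(6c)$.

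(a) For general bifunctions, the threshold has order $\gamma^2/c^3$ as $\gamma/c\to0$ (Theorems 3.4 and 4.1).

(b) For mixed variational inequalities with a $2c$-Lipschitz operator, it has order $\gamma/c^2$. If the operator is $\gamma$-strongly monotone and $L$-Lipschitz, the threshold lies between $2\gamma/(L^2+2\gamma L)$ and $2\gamma/L^2$ (Theorems 3.6 and 4.1).

(c) For (PM), it has order $\gamma/c^2$, even for general bifunctions (Theorems 3.5 and 4.1).

By (a) and (c), a half-space step with an arbitrary subgradient can be worse than omitting that step. By (a) and (b), this loss in the order of the stepsize does not occur for Lipschitz mixed variational inequalities.

Result (c) has independent interest. The constant-stepsize theorems for (PM) under the Lipschitz-type condition [4, 10, 11] require $\gamma$ to exceed one of the two constants. This is harmless for Lipschitz operators, where one constant can be traded against the other, but it is an extra hypothesis for general bifunctions. It has been avoided by using other algorithms or diminishing stepsizes [7, 8]. We remove it for (PM) itself, by applying the Lipschitz-type inequality along blocks of about $1/(\lambda c)$ iterations.

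Section 2 gives the assumptions and the algorithm. Section 3 proves the convergence theorems, and Section 4 contains the examples that establish their sharpness.

## 2. Preliminaries

We use the following terminology.

(i) $f$ is *$\gamma$-strongly pseudomonotone* on $C$ if, for $x,y\in C$,
$$f(x,y)\ge0\ \Longrightarrow\ f(y,x)\le-\gamma\|x-y\|^2.$$

(ii) $f$ is of *Lipschitz type* on a set, with constants $c_1,c_2$, if for all $x,y,z$ in that set
$$f(x,z)\le f(x,y)+f(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2.$$

(iii) $f$ is *mixed* if $f(x,y)=\langle Ax,y-x\rangle+h(y)-h(x)$, where $A:H\to H$ is $L$-Lipschitz and $h:H\to\mathbb R$ is convex and continuous.

A mixed bifunction satisfies

$$f(x,z)-f(x,y)-f(y,z)=\langle Ax-Ay,z-y\rangle, \tag{2}$$

so it is of Lipschitz type with $c_1=c_2=L/2$. It is $\gamma$-strongly pseudomonotone whenever $A$ is $\gamma$-strongly monotone.

**Condition 1.** There are constants $0<\gamma\le c$ such that:

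(A1) $f$ is $\gamma$-strongly pseudomonotone on $C$;

(A2) $f$ is of Lipschitz type on $H$ with $c_1=c_2=c$;

(A3) $f(x,\cdot)$ is convex and continuous on $H$ for each $x\in C$;

(A4) problem (1) has a solution $x^*$.

The requirements $c_1=c_2$ and $\gamma\le c$ can always be met by enlarging the Lipschitz-type constants. By (A1) and (A4),

$$f(y,x^*)\le-\gamma\|y-x^*\|^2\qquad(y\in C), \tag{3}$$

and in particular the solution is unique.

We write $\partial_2f(x,y)$ for the subdifferential of $f(x,\cdot)$ at $y$, $N_D$ for the normal cone of $D$, and $t^+=\max\{t,0\}$. The following optimality condition is standard [1].

**Lemma 2.1.** *Assume (A3) and let $x\in C$. A point $p\in D$ equals $P_D(x;z)$ if and only if $z-p\in\lambda\partial_2f(x,p)+N_D(p)$. In that case*

$$\lambda\big(f(x,y)-f(x,p)\big)\ge\langle z-p,y-p\rangle\qquad(y\in D). \tag{4}$$

**Algorithm 2.2** ([6, Algorithm 2.4])**.**

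*Initialization.* Take $x_0\in H$ and $y_0\in C$. Put $x_1=P_C(y_0;x_0)$ and $y_1=P_C(y_0;x_1)$.

*Step 1.* For $n\ge1$, take any $w_n\in\partial_2f(y_{n-1},y_n)$ and put
$$T_n=\{z\in H:\langle x_n-\lambda w_n-y_n,z-y_n\rangle\le0\}.$$

*Step 2.* Put $x_{n+1}=P_{T_n}(y_n;x_n)$ and $y_{n+1}=P_C(y_n;x_{n+1})$.

We omit the stopping test of [6], which can be triggered only at a solution. A *run* is a pair of sequences produced by some starting points and some choice of the $w_n$.

*Remark 2.3.* By Lemma 2.1, at least one $w_n$ satisfies $x_n-\lambda w_n-y_n\in N_C(y_n)$. For this choice $C\subset T_n$, which justifies the step of [6] mentioned above. If the functions $f(x,\cdot)$ are differentiable, there is no other choice. Our negative results do not concern these cases.

## 3. Main results

In this section we write

$$d_n=x_{n+1}-y_n,\qquad s_n=\|y_{n+1}-y_n\|,\qquad r_n=\|y_n-x^*\|.$$

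Although $T_n$ need not contain $x^*$, it always contains $y_n$. This is enough to bound $d_n$.

**Lemma 3.1.** *For every run and every $n\ge1$, the following hold.*

(i) *If (A2) and (A3) hold and $\lambda c<1$, then $\|d_n\|^2\le\dfrac{\lambda c}{1-\lambda c}\,s_{n-1}^2$.*

(ii) *If $f$ is mixed and $e_n=\lambda(Ay_{n-1}-Ay_n)$, then $\|2d_n-e_n\|\le\|e_n\|$. In particular, $\|d_n\|\le\lambda Ls_{n-1}$.*

*Proof.* Since $x_{n+1}\in T_n$ and $w_n$ is a subgradient,
$$\langle x_n-y_n,d_n\rangle\le\lambda\langle w_n,d_n\rangle\le\lambda\big(f(y_{n-1},x_{n+1})-f(y_{n-1},y_n)\big).$$
Inequality (4) for $x_{n+1}$, tested at $y_n\in T_n$, gives
$$\|d_n\|^2-\langle x_n-y_n,d_n\rangle\le-\lambda f(y_n,x_{n+1}).$$
Adding the two inequalities, we get
$$\|d_n\|^2\le\lambda\big(f(y_{n-1},x_{n+1})-f(y_{n-1},y_n)-f(y_n,x_{n+1})\big).$$
Under (A2), the right side is at most $\lambda c(s_{n-1}^2+\|d_n\|^2)$, which proves (i). In the mixed case it equals $\langle e_n,d_n\rangle$ by (2), which proves (ii). □

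**Lemma 3.2.** *Let $f$ be of Lipschitz type on $C$ with $c_1=c_2=c$. If $k$ is a power of two and $z_0,\dots,z_k\in C$, then*
$$f(z_0,z_k)\le\sum_{j=0}^{k-1}f(z_j,z_{j+1})+c(k-1)\sum_{j=0}^{k-1}\|z_{j+1}-z_j\|^2.$$

*Proof.* The case $k=1$ is trivial. To pass from $k$ to $2k$, apply the Lipschitz-type inequality to $z_0,z_k,z_{2k}$ and the induction hypothesis to each half. It remains to note that
$$\|z_k-z_0\|^2+\|z_{2k}-z_k\|^2\le k\sum_{j=0}^{2k-1}\|z_{j+1}-z_j\|^2.\qquad\square$$

Lemma 3.1 exhibits Algorithm 2.2 as (PM) with a relative error. The next lemma gives an error level that can be tolerated.

**Lemma 3.3.** *Assume Condition 1, with (A2) required only on $C$. Let $y_0,y_1\in C$, and suppose that for $n\ge1$ there are vectors $d_n$ with*
$$y_{n+1}=P_C(y_n;y_n+d_n),\qquad\|d_n\|\le\theta s_{n-1}.$$
*If $\lambda\le\gamma/(256c^2)$ and $0\le\theta\le\gamma/(24c)$, then $r_n^2\le M(1-\lambda\gamma/3)^n$ for some $M$ independent of $n$.*

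*Proof.* Put $\ell=\lambda c$, $g=\lambda\gamma$ and $\beta=g/(256\ell^2)$. The hypotheses imply

$$\beta\ge1,\qquad g\beta\le\tfrac1{256},\qquad\ell\le\tfrac1{256},\qquad\theta\le\tfrac14,\qquad2\theta^2\le g\beta. \tag{5}$$

Let $W_n=-\lambda f(y_n,y_{n+1})$ and $Q_n=-\lambda f(y_n,x^*)$. By (3), $Q_n\ge gr_n^2$. Testing (4) at $y_n$ and at $x^*$ gives, respectively,

$$W_n\ge s_n^2-\theta s_{n-1}s_n, \tag{6}$$

$$r_{n+1}^2+2Q_n\le r_n^2+2W_n-s_n^2+2\theta s_{n-1}r_{n+1}. \tag{7}$$

We first bound the sum of the $W_n$ over a block. Choose a power of two $k$ with $1/32<\ell k\le1/16$. Let $a\ge1$ and $b=a+k$. In this paragraph, sums run over $a\le n<b$. We have
$$f(y_a,x^*)\le f(y_a,y_b)+f(y_b,x^*)+c\|y_a-y_b\|^2+cr_b^2.$$
Lemma 3.2 and the bound $\|y_a-y_b\|^2\le k\sum s_n^2$ turn this into
$$\sum W_n\le Q_a-Q_b+2\ell k\sum s_n^2+\ell r_b^2.$$
For $a\le j<b$ we have $r_b^2\le2r_j^2+2k\sum s_n^2$. Averaging over $j$, and using $2\ell/k\le64\ell^2$ and $4\ell k\le1/4$, we obtain

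$$\sum W_n\le Q_a-Q_b+64\ell^2\sum r_n^2+\tfrac14\sum s_n^2. \tag{8}$$

Now let $N-a$ be a positive multiple of $k$. Denote by $W,Q,R,S$ the sums of $W_n,Q_n,r_n^2,s_n^2$ over $a\le n<N$. Put
$$S'=S+s_{a-1}^2,\qquad B_n=Q_n+s_{n-1}^2,\qquad E_n=r_n^2+4\beta B_n.$$
Since $\theta\le1/4$,

$$\theta\sum_{n=a}^{N-1}s_{n-1}s_n\le\tfrac14S+\tfrac18s_{a-1}^2. \tag{9}$$

Summing (6), and summing (8) over consecutive blocks, gives

$$\tfrac34S-\tfrac18s_{a-1}^2\le W\le Q_a+64\ell^2R+\tfrac14S. \tag{10}$$

Hence $S'\le2B_a+128\ell^2R$, that is,

$$\beta S'\le2\beta B_a+\tfrac g2R. \tag{11}$$

Next we sum (7). Using $r_{n+1}\le r_n+s_n$, (9) and the upper bound in (10), we find
$$2Q\le r_a^2+2B_a+128\ell^2R+2\theta\sqrt{S'R}.$$
By (5), $128\ell^2\le g/2$ and $2\theta\sqrt{S'R}\le\frac g2R+\beta S'$. Together with (11), this gives $2Q\le E_a+\frac32gR$. Since $gR\le Q$, it follows that
$$gR\le Q\le2E_a,\qquad\beta S'\le\tfrac32E_a.$$
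Consequently, by (5),
$$\sum_{n=a}^{N-1}E_n\le R+4\beta Q+4\beta S'\le\Big(\frac2g+8\beta+6\Big)E_a\le\frac3gE_a.$$
Letting $N\to\infty$, we see that the tails $t_a=\sum_{n\ge a}E_n$ are finite and satisfy $t_a\le\frac3g(t_a-t_{a+1})$. Thus $t_{a+1}\le(1-g/3)t_a$ for all $a\ge1$. As $r_n^2\le t_n$, the lemma follows. □

We can now prove the convergence theorems.

**Theorem 3.4.** *Assume Condition 1 and let*
$$0<\lambda\le\frac{\gamma^2}{600c^3}.$$
*Then every run of Algorithm 2.2 converges strongly to $x^*$. More precisely, for some $M$ independent of $n$,*

$$\|x_n-x^*\|^2+\|y_n-x^*\|^2\le M(1-\lambda\gamma/3)^n. \tag{12}$$

*Proof.* By Lemma 3.1(i), $\|d_n\|\le\theta s_{n-1}$ with
$$\theta^2=\frac{\lambda c}{1-\lambda c}\le\frac{\gamma^2}{599c^2}\le\Big(\frac{\gamma}{24c}\Big)^2.$$
Also $\lambda\le\gamma/(256c^2)$, so Lemma 3.3 gives the estimate for $y_n$. The estimate for $x_n$ follows from $\|x_{n+1}-y_n\|\le\theta(r_n+r_{n-1})$. □

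**Theorem 3.5.** *Assume Condition 1, with (A2) required only on $C$, and let $0<\lambda\le\gamma/(256c^2)$. Then, from every $y_0\in C$, method (PM) satisfies $\|y_n-x^*\|^2\le M(1-\lambda\gamma/3)^n$ for some $M$ independent of $n$.*

*Proof.* Take $d_n=0$ in Lemma 3.3. □

**Theorem 3.6.** *Let $f$ be mixed, with an $L$-Lipschitz operator $A$.*

(i) *If Condition 1 holds with $c\ge L/2$ and $0<\lambda\le\gamma/(256c^2)$, then every run of Algorithm 2.2 satisfies (12).*

(ii) *If $A$ is $\gamma$-strongly monotone, $x^*$ solves (1), and*
$$0<\lambda<\frac{2\gamma}{L^2+2\gamma L},$$
*then every run converges strongly to $x^*$.*

*Proof.* (i) By Lemma 3.1(ii), the proof of Theorem 3.4 applies with $\theta=\lambda L\le\gamma/(128c)$.

(ii) Put $\ell=\lambda L$, $g=\lambda\gamma$ and $b=\ell^2/(2-2\ell)$. The stepsize condition gives $\ell<1$ and $b<g$. Let $p_n=y_n-x^*$ and $F_n=\lambda(Ay_n-Ax^*)$, so that $e_n=F_{n-1}-F_n$.

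Test (4) for $y_{n+1}$ at $x^*$ and add the inequality $\lambda f(x^*,y_{n+1})\ge0$. With Lemma 3.1(ii), this gives
$$r_{n+1}^2-r_n^2+s_n^2\le2\langle d_n-F_n,p_{n+1}\rangle\le\langle F_{n-1}-3F_n,p_{n+1}\rangle+\ell s_{n-1}r_{n+1}.$$
The last inner product equals
$$\langle F_{n-1},p_n\rangle-\langle F_n,p_{n+1}\rangle-2\langle F_n,p_n\rangle+\langle e_n-F_n,y_{n+1}-y_n\rangle.$$
Therefore $U_n=r_n^2+\langle F_{n-1},p_n\rangle$ satisfies
$$U_{n+1}-U_n\le-s_n^2-2gr_n^2+\ell s_{n-1}s_n+\ell r_ns_n+\ell s_{n-1}r_{n+1}.$$
Bound $\ell s_{n-1}s_n$ by $\frac\ell2(s_{n-1}^2+s_n^2)$, and apply $\ell rs\le br^2+\frac{1-\ell}2s^2$ to the last two terms. For $V_n=U_n-br_n^2+\frac12s_{n-1}^2$, we obtain
$$V_{n+1}\le V_n-2(g-b)r_n^2.$$
Moreover,
$$V_n\ge(1-b+g)r_n^2-\ell s_{n-1}r_n+\tfrac12s_{n-1}^2\ge0.$$
Hence $\sum r_n^2<\infty$. Thus $y_n\to x^*$, and $x_n\to x^*$ by Lemma 3.1(ii). □

*Remark 3.7.* Suppose that $f$ is mixed, $A=\nabla\Psi$, $C$ is compact and $\lambda L<2/3$. Put $\Phi=\Psi+h$. Inequality (6) holds with $\theta=\lambda L$, since its proof uses only (4). The descent lemma then gives
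$$\lambda\big(\Phi(y_n)-\Phi(y_{n+1})\big)\ge(1-\lambda L)s_n^2-\tfrac{\lambda L}2s_{n-1}^2.$$
So $\sum s_n^2<\infty$ and $d_n\to0$. Passing to the limit in (4) shows that every cluster point of any run solves (1). The nonsmooth experiment in [6] uses symmetric matrices and a box, and therefore falls under this remark.

## 4. Examples and sharpness

The iterates depend only on the product $\lambda f$, so we construct the examples with $\lambda=1$. Replacing $f$ by $f/\lambda$ gives the same run for stepsize $\lambda$, with $\gamma$, $c$ and $L$ divided by $\lambda$. We identify $\mathbb R^2$ with $\mathbb C$, where $\langle z,z'\rangle=\operatorname{Re}(z\overline{z'})$. All the bifunctions below are continuous, and in each case $x^*=0$.

**Example 1.** We start from the classical rotation example for the projection method, whose usual stepsize bound is $2\gamma/L^2$ [5], and add a kink that disables the half-space step. Let $H=\mathbb C$, let $C$ contain the closed unit disc, and let $|\zeta|=1$, $\zeta\ne1$. Take the mixed bifunction with
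$$Ax=(1-\zeta)x,\qquad h(x)=(|x|-1)^+.$$
Here $L=|1-\zeta|$ is any number in $(0,2]$, and $A$ is strongly monotone with modulus $L^2/2$.

Start from $y_0=1$ and $x_0=2-\zeta$, so that $x_1=y_0$. Suppose that $x_n=y_{n-1}=\zeta^{n-1}$. Since $0\in\partial h(\zeta^n)$, Lemma 2.1 gives $y_n=\zeta^n$. Select $w_n=Ay_{n-1}+y_n$. Then
$$T_n=\{z:\langle y_n,z\rangle\ge1\},$$
which excludes the solution. Furthermore,
$$x_n-y_n-Ay_n=(\bar\zeta-2+\zeta)y_n=-L^2y_n\in N_{T_n}(y_n),$$
so $x_{n+1}=y_n$. By induction, $y_n=\zeta^n$ for all $n$. This sequence is also a trajectory of (PM).

For $L<1/3$, all hypotheses of [6, Theorem 3.4] hold. That theorem therefore needs a restriction on $w_n$, such as the one in Remark 2.3.

**Example 2.** Failure at arbitrarily small $\lambda L$ is also possible with an affine operator, a box and a single flat kink. These are the ingredients of [6, Example 2], except that our matrix is nonsymmetric and the pieces of $h$ are affine.

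Write the points of $H=\mathbb C\times\mathbb R$ as $(z,t)$, with $z=u+iv$. Fix $0<b\le1/100$, and let $\omega>0$ be sufficiently small in terms of $b$. Put
$$C=\{|u|\le3,\ |v|\le3,\ -1\le t\le0\},\qquad h(z,t)=(u-1)^+,$$
$$A(z,t)=\big((\omega^2-i\omega)z+ibt,\ \omega^2t-bv-1\big).$$
The operator $A$ is $\omega^2$-strongly monotone and $2b$-Lipschitz. At the kink $u=1$ we always select the subgradient $(1,0)$ of $h$. Start from $y_0=(-\sqrt{1+b^2},0)$ and $x_0=y_0+Ay_0$, so that $d_0=0$. We claim that $\|y_n\|\ge1$ for all $n$.

*The program over $C$.* Let $z_n=u_n+iv_n$ be the first component of $y_n$, and write $d_n=(\alpha_n+i\beta_n,\tau_n)$. As long as $|z_0|,\dots,|z_n|\le2$, induction and Lemma 3.1(ii) give
$$y_n=(z_n,0),\qquad u_n\le1,\qquad\|d_n\|\le6b\omega,\qquad s_n\le3\omega.$$
Indeed, $x_{n+1}-Ay_n=(\hat z,q_{n+1})$, where
$$\hat z=(1+i\omega-\omega^2)z_n+\alpha_n+i\beta_n,\qquad q_{n+1}=1+bv_n+\tau_n\in[0.97,1.03],$$
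and $|\hat z-z_n|\le3\omega$. The program is separable. Its solution has last component $0$, $v_{n+1}=\operatorname{Im}\hat z$ and $u_{n+1}=\min\{1,\operatorname{Re}\hat z\}$.

*The program over $T_n$.* By the preceding formulas,
$$x_n-Ay_{n-1}-y_n=(\sigma_n,q_n),\qquad0\le\sigma_n\le3\omega,$$
with $\sigma_n=0$ if $u_n<1$. The vector $d_n$ minimizes
$$h(y_n+d)+\tfrac12\|d-(\sigma_n,q_n)-e_n\|^2\quad\text{subject to }y_n+d\in T_n.$$
The $u$- and $v$-components $e^u,e^v$ of $e_n$ are $O(\omega^2)$, and its last component is $e^t=b(v_n-v_{n-1})$. The $v$-variable is unconstrained, so $\beta_n=O(\omega^2)$.

If $u_n<1$, the constraint is $\tau\le0$ and $|\alpha_n|\le|e^u|=O(\omega^2)$.

If $u_n=1$, the constraint is $q_n\tau\le\rho\alpha$, where $\rho=1-\sigma_n$. In this case $u_{n-1}=1+O(\omega)$, so $e^t=b\omega+O(\omega^2)$. The orthogonal projection $(\alpha,\tau)$ of $(e^u,e^t)$ onto the line $q_n\tau=\rho\alpha$ has
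$$\alpha=\frac{q_n(q_ne^u+\rho e^t)}{q_n^2+\rho^2}\in[b\omega/3,\,b\omega].$$
It satisfies the optimality condition $(\sigma_n+e^u-\alpha-1,\ q_n+e^t-\tau)=m(-\rho,q_n)$ with $m=1+O(\omega)>0$. Hence it equals $(\alpha_n,\tau_n)$.

We have shown that

$$v_{n+1}=v_n+\omega u_n+O(\omega^2),\qquad u_{n+1}=\min\{1,\ u_n-\omega v_n+a_n+O(\omega^2)\}, \tag{13}$$

where $a_n=0$ if $u_n<1$ and $a_n\in[b\omega/3,b\omega]$ if $u_n=1$. The implied constants are absolute.

*Recurrence.* Call an index $j$ *good* if $|z_n|\le2$ for $n\le j$, $u_j<1$, and
$$1+b^2/20\le|z_j|^2\le1+5b^2.$$
The index $0$ is good. After a good index $j$, (13) gives $z_n=e^{i\omega(n-j)}z_j+O(\omega)$ as long as $n-j\le7/\omega$ and the kink has not been reached. Since $|z_j|^2\ge1+b^2/20$, the kink is reached at a first index $k\le j+7/\omega$. Up to that index, $|z_n|=|z_j|+O(\omega)$, so $v_k\ge-3b$. Also, $u_{k-1}<u_k$ and (13) force $v_{k-1}\le O(\omega)$, so $v_k\le b$.

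While $u_n=1$, the coordinate $v_n$ increases by $\omega+O(\omega^2)$ in each step. By (13), the next iterate stays on the kink if $v_n\le b/4$ and leaves it if $v_n\ge3b/2$. The first index $j'>k$ with $u_{j'}<1$ therefore satisfies $b/4\le v_{j'}\le2b$ and $u_{j'}=1-O(\omega)$. Thus $j'$ is good, and $1\le|z_n|\le2$ for $j\le n\le j'$. The claim follows by induction.

**Example 3.** This example gives the order $\gamma^2/c^3$. It attains the order of the bound in Lemma 3.1(i), and it tilts $T_n$ so that $d_n$ has a comparable component pointing away from the solution.

Let $H=\mathbb C\times\mathbb R$ and $C=\mathbb C\times\{0\}$. For small $\phi>0$, put
$$\zeta=e^{i\phi},\qquad\delta=\tfrac14\phi^{3/2},\qquad\xi=1+\delta+i\phi^2,\qquad\Xi=(\bar\zeta-1)\xi-2\delta\,\xi/|\xi|.$$
Define $\eta$, $\mu$ and $m$ by
$$1-\eta=\frac{\operatorname{Im}(\xi-\zeta)}{\operatorname{Im}\Xi},\qquad\mu=\frac{\xi-\zeta}{1-\eta},\qquad m=\mu-\Xi.$$
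By construction, $m$ is real. Direct expansion gives
$$\operatorname{Re}(\xi-\zeta)=\delta+O(\phi^2),\qquad\operatorname{Im}(\xi-\zeta)=-\phi+\phi^2+O(\phi^3),$$
$$\operatorname{Re}\Xi=-2\delta+O(\phi^2),\qquad\operatorname{Im}\Xi=-\phi+O(\phi^{5/2}).$$
Hence, as $\phi\to0$,

$$\eta\sim\phi,\qquad\operatorname{Re}\mu\sim\delta,\qquad\operatorname{Im}\mu\sim-\phi,\qquad m\sim3\delta. \tag{14}$$

For $x=(z,t)$ and $y=(z',t')$, define
$$h(x)=2\delta(|z|-1)^+,\qquad\chi(x)=4\delta(\delta-t)^+,$$
$$f_0(x,y)=\langle\mu z,z'-z\rangle-\delta(t'-t)+h(y)-h(x),$$
$$\psi(x,y)=\Big(\frac{\eta\langle\mu z,z-z'\rangle}{\max\{1,|z|\}}-\frac{\phi^3}2\Big)^+,$$
$$f(x,y)=f_0(x,y)+\max\{\psi(x,y),\chi(y)\}-\chi(x).$$
Then $f$ is continuous, convex in $y$, and zero on the diagonal. Since $f(0,y)=h(y)\ge0$ on $C$, the origin solves (1). All assertions below hold for $0<\phi\le\phi_0$, where $\phi_0$ is a sufficiently small absolute constant.

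*Verification of (A2).* The elementary inequality $(as-\kappa)^+\le a^2s^2/(4\kappa)$, valid for $\kappa>0$, and (14) give
$$\psi(x,y)\le\big(\tfrac12+o(1)\big)\phi\|x-y\|^2.$$
The bifunction $f_0(x,y)+\chi(y)-\chi(x)$ is mixed with $L=|\mu|$, and $f$ exceeds it by an amount between $0$ and $\psi$. Thus, for all $x,y,p\in H$,
$$\begin{aligned}f(x,p)-f(x,y)-f(y,p)&\le|\mu|\,\|x-y\|\,\|y-p\|+\psi(x,p)\\&\le2\phi\big(\|x-y\|^2+\|y-p\|^2\big).\end{aligned}$$
So (A2) holds with $c=2\phi$.

*Verification of (A1).* Let $x,y\in C$ and $s=\|x-y\|$. Since $\chi$ is constant on $C$, we have $f\le f_0+\psi$ there. Since $h$ is $2\delta$-Lipschitz, $\langle\mu z,z-z'\rangle\le(-f_0(x,y))^++2\delta s$. Therefore
$$\psi\le\eta(-f_0)^++(2\eta\delta s-\phi^3/2)^+\le\eta(-f_0)^++\phi^2s^2,$$
and consequently

$$f(x,y)\le(1-\eta)f_0(x,y)+\phi^2s^2\quad\text{whenever }f_0(x,y)\le0. \tag{15}$$

Suppose that $f(x,y)\ge0$. Then (15) implies $f_0(x,y)\ge-2\phi^2s^2$. As $f_0(x,y)+f_0(y,x)=-(\operatorname{Re}\mu)s^2$, we get
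$$f_0(y,x)\le-(\operatorname{Re}\mu-2\phi^2)s^2\le0.$$
Applying (15) to $(y,x)$ and using $\phi^2=o(\delta)$ gives $f(y,x)\le-\frac\delta2s^2$. So (A1) holds with $\gamma=\delta/2=\phi^{3/2}/8$.

*The run.* We show that
$$y_n=(\zeta^n,0)\quad(n\ge0),\qquad x_n=(\zeta^{n-1}\xi,t_n)\quad(n\ge1)$$
is a run, where $t_1=0$ and $t_n=\delta$ for $n\ge2$. Any $x_0\in x_1+\partial_2f(y_0,x_1)$ produces the required $x_1\in C$.

By (14), $\psi(y_{n-1},y_n)\sim\phi^3/2$, while $\chi(y_n)=\phi^3/4$. Near $y_n$, the maximum in $f(y_{n-1},\cdot)$ is therefore given by the nonzero affine piece of $\psi$. Since $(1-\eta)\mu=\xi-\zeta$, the elements of $\partial_2f(y_{n-1},y_n)$ are
$$w(\nu)=\big(\zeta^{n-1}(\xi-\zeta)+\nu\zeta^n,\,-\delta\big),\qquad0\le\nu\le2\delta.$$
They satisfy
$$x_n-w(\nu)-y_n=(-\nu\zeta^n,\ t_n+\delta).$$
For $\nu=0$ this vector is normal to $C$, so $y_n=P_C(y_{n-1};x_n)$ by Lemma 2.1. In Step 1 we select $w_n=w(t_n+\delta)$. Then
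$$T_n=\{(z,t):t\le\langle\zeta^n,z\rangle-1\}.$$
This half-space has outer normal $(-\zeta^n,1)$, and $x_{n+1}=(\zeta^n\xi,\delta)$ lies on its boundary.

Since $\eta|\mu||\xi-1|=O(\phi^{7/2})$, the function $\psi(y_n,\cdot)$ vanishes near $x_{n+1}$. Hence the elements of $\partial_2f(y_n,x_{n+1})$ are
$$w'(\sigma)=\big(\zeta^n(\mu+2\delta\xi/|\xi|),\,-\delta-\sigma\big),\qquad0\le\sigma\le4\delta.$$
By (14), the value $\sigma=m-t_n$ is admissible. For this value,
$$x_n-x_{n+1}-w'(\sigma)=\big(\zeta^n(\Xi-\mu),\ t_n+\sigma\big)=m(-\zeta^n,1)\in N_{T_n}(x_{n+1}).$$
Thus $x_{n+1}=P_{T_n}(y_n;x_n)$. The two sequences form a run, and $\|y_n\|=1$ for all $n$.

Examples 1 and 3 give the converse to the results of Section 3.

**Theorem 4.1.** (i) *There is an absolute constant $\varepsilon_0\in(0,1]$ with the following property. If*
$$0<\gamma\le\varepsilon_0c\qquad\text{and}\qquad\frac{512\gamma^2}{c^3}\le\lambda\le\frac1c,$$
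*then there are a problem of dimension at most three, with a continuous bifunction satisfying Condition 1, and a run of Algorithm 2.2 such that $\|y_n-x^*\|=1$ for all $n$.*

(ii) *If $0<\gamma\le L$ and $\lambda=2\gamma/L^2$, then there is a mixed problem in the plane, with a $\gamma$-strongly monotone $L$-Lipschitz operator, on which a run of Algorithm 2.2 and a trajectory of (PM) both satisfy $\|y_n-x^*\|=1$ for all $n$. In particular, the conclusions of Theorems 3.5 and 3.6(i) can fail at $\lambda=\gamma/(2c^2)$.*

*Proof.* (i) Let $\varepsilon_0=\min\{1,4\phi_0\}$. If $\lambda c\le2\phi_0$, rescale Example 3 with $\phi=\lambda c/2$. Its Lipschitz-type constants become $c$, and its modulus becomes
$$\frac{\phi^{3/2}}{8\lambda}=\Big(\frac{\lambda c^3}{512}\Big)^{1/2}\ge\gamma.$$
If $2\phi_0<\lambda c\le1$, rescale Example 1 with $|1-\zeta|=2\lambda c$. Its Lipschitz-type constants become $c$, and its modulus becomes $2\lambda c^2\ge4\phi_0c\ge\gamma$.

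(ii) Rescale Example 1 with $|1-\zeta|=2\gamma/L$. For the last assertion, take $L=2c$. □

## 5. Conclusions

For nonsmooth bifunctions, the choice of subgradient affects the admissible stepsize of the modified subgradient extragradient algorithm. Under Condition 1 and for small $\gamma/c$, the threshold for convergence under every choice has order $\gamma^2/c^3$. The order improves to $\gamma/c^2$ for Lipschitz mixed variational inequalities, and also when the half-space step is omitted.

The absolute constants have not been optimized. The bifunction in Example 3 is strongly pseudomonotone, and we have not determined the sharp order for the smaller class of strongly monotone bifunctions that are not assumed to be mixed.

## References

[1] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, Cham, 2017.

[2] Y. Censor, A. Gibali, and S. Reich, *The subgradient extragradient method for solving variational inequalities in Hilbert space*, J. Optim. Theory Appl. **148** (2011), 318–335.

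[3] V. Dadashi, O. S. Iyiola, and Y. Shehu, *The subgradient extragradient method for pseudomonotone equilibrium problems*, Optimization **69** (2020), 901–923.

[4] P. M. Duc, L. D. Muu, and N. V. Quy, *Solution-existence and algorithms with their convergence rate for strongly pseudomonotone equilibrium problems*, Pac. J. Optim. **12** (2016), 833–845.

[5] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, New York, 2003.

[6] D. V. Hieu, *Modified subgradient extragradient algorithm for pseudomonotone equilibrium problems*, Bull. Korean Math. Soc. (2018), doi:10.4134/BKMS.b170868.

[7] D. V. Hieu, *Convergence analysis of a new algorithm for strongly pseudomontone equilibrium problems*, Numer. Algorithms **77** (2018), 983–1001.

[8] D. V. Hieu, J. J. Strodiot, and L. D. Muu, *Modified golden ratio algorithms for solving equilibrium problems*, arXiv:1907.04013.

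[9] Yu. V. Malitsky and V. V. Semenov, *An extragradient algorithm for monotone variational inequalities*, Cybernet. Systems Anal. **50** (2014), 271–277.

[10] G. Mastroeni, *On auxiliary principle for equilibrium problems*, in Equilibrium Problems and Variational Models, Kluwer, Dordrecht, 2003, 289–298.

[11] L. D. Muu and T. D. Quoc, *Regularization algorithms for solving monotone Ky Fan inequalities with application to a Nash–Cournot equilibrium model*, J. Optim. Theory Appl. **142** (2009), 185–204.

[12] L. D. Popov, *A modification of the Arrow–Hurwicz method for search of saddle points*, Math. Notes **28** (1980), 845–848.

[13] D. Q. Tran, M. L. Dung, and V. H. Nguyen, *Extragradient algorithms extended to equilibrium problems*, Optimization **57** (2008), 749–776.

[14] J. Yang and H. Liu, *The subgradient extragradient method extended to pseudomonotone equilibrium problems and fixed point problems in Hilbert space*, Optim. Lett. **14** (2020), 1803–1816.
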